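# Local optimization of path-constrained dynamic programs: saddle points that survive every fine discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Faust, Chachuat and Mitsos (2015) compute feasible approximate KKT points of path-constrained dynamic programs by imposing a restricted constraint at finitely many times. We ask how far their conclusion can be strengthened towards local optimality when the solver returns true local minimizers of the subproblems. For $C^3$ data and regular KKT points with $m$ isolated touch times, the answer is measured by a factor $c$ multiplying the curvature term of the second-order condition; $c=1$ means local optimality.

(i) For each $c<m+1$, an open set of problems has a saddle point that violates the condition and near which every sufficiently fine grid produces a strict local minimizer.

(ii) If a generic regular point violates the condition with $c=1+\pi^2m/6$, there are arbitrarily fine grids with no local minimizer near it.

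(iii) For regular limits of the algorithm of Fu et al., with an arbitrary such solver, the best factor is 4 when $m=1$. One extra random node per refinement lowers it to 2 almost surely. For $m\ge2$, no finite factor is valid for the original algorithm.

*Keywords:* Dynamic optimization; Path constraints; Semi-infinite programs; Second-order conditions; Spurious local minimizers

## 1. Introduction

A path constraint bounds a function of the states and controls throughout a time horizon. After control parameterization, a dynamic program with such a constraint is a semi-infinite program (SIP) indexed by time (Hettich & Kortanek, 1993). It is commonly solved by keeping finitely many time points and passing the resulting nonlinear program (NLP) to a local solver.

The points can be chosen adaptively, by adding the time of largest violation (Blankenship & Falk, 1976; Chen & Vassiliadis, 2005). Fu, Faust, Chachuat, and Mitsos (2015) combined this rule with the right-hand-side restriction of Mitsos (2011). They proved finite termination at a feasible approximate KKT point, treating the NLP solver as a black box that returns KKT points. It is natural to ask what more follows if the black box returns local minimizers.

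A limit of local solutions of approximating problems need not be a local solution. This is well known, and it is excluded if the neighborhoods of optimality do not shrink (Polak, 1997). The closest works are Schwientek, Seidel, and Küfer (2021) and Seidel and Küfer (2024), which study convergence of local solutions for adaptive discretization methods. The fact that the Blankenship–Falk rule can act as bisection, possibly forever, is illustrated by Seidel and Küfer (2022, Example 2.1), and we use that idea. To our knowledge, these works do not determine how badly the second-order condition can fail, or whether better time points can prevent the failure.

This article addresses both questions at regular KKT points with $m$ touch times. The second-order condition of an SIP contains a nonnegative curvature term, caused by the motion of the touch times (Hettich & Kortanek, 1993; Kawasaki, 1988). We multiply that term by a factor $c\ge1$ and ask which $c$ can be guaranteed. No choice of fine grid achieves less than $m+1$, and at generic points suitable grids achieve $1+\pi^2m/6$. The algorithm of Fu et al. achieves exactly 4 for one touch time and no finite value for two or more.

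Section 2 fixes the setting. Section 3 contains the general results, and Section 4 gives the examples that establish the lower bounds. Section 5 lists what remains open.

## 2. Problem statement

We consider

$$
\begin{aligned}
\min_{u\in U}\ &\Phi(u):=S(x(t_f,u))\\
\text{s.t. }&G(t,u):=g(x(t,u),u)\le0,\quad \forall t\in T=[t_0,t_f],\\
&\dot x(t,u)=f(x(t,u),u),\quad x(t_0,u)=x_0(u),
\end{aligned}\tag{PCDP}
$$

where $U\subset\mathbb R^n$ is compact and $\Phi,G$ are $C^3$. A *grid* is a finite set $D\subset T$. Its elements are *nodes*, the intervals between consecutive nodes are *cells*, and its *mesh* is $\max_{t\in T}\operatorname{dist}(t,D)$. For $\epsilon\ge0$, the subproblem $\mathrm{NLP}(D,\epsilon)$ is

$$\min_{u\in U}\Phi(u)\quad\text{s.t.}\quad G(t,u)\le-\epsilon,\quad\forall t\in D.$$

**Algorithm 1** (Fu et al., 2015). Start from a grid $T^0$, a restriction $\epsilon^0>0$ and $r>1$. At iteration $k$, pass $\mathrm{NLP}(T^k,\epsilon^k)$ to the solver.

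- *Case I:* the subproblem is infeasible. Divide the restriction by $r$.
- *Case II:* the returned point $u^k$ is feasible in (PCDP). Stop if it passes the approximate KKT test. Otherwise divide the restriction by $r$.
- *Case III:* $u^k$ is infeasible in (PCDP). Add a global maximizer $t^k$ of $G(\cdot,u^k)$ to the grid.

Throughout, $u^k$ is a local minimizer of its subproblem. At an exact KKT point with a nonzero multiplier, the test passes precisely when $\epsilon^k\le\epsilon_{\rm act}$, the activity tolerance. We therefore switch the test off and call the resulting infinite sequence a *run*. If a run converges, so do the outputs as $\epsilon_{\rm act}\to0$. Every run satisfies

$$\epsilon^k\to0,\qquad \limsup_k\max_{t\in T}G(t,u^k)\le0. \tag{1}$$

Indeed, let $L$ be a Lipschitz constant of $G$ in $t$. In Case III, $t^k$ is at distance at least $(G(t^k,u^k)+\epsilon^k)/L$ from all earlier nodes. If Case III occurs infinitely often, these distances tend to zero. Otherwise (1) is immediate. The argument also allows further nodes to be added.

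**Assumption 1** (regular KKT point). The point $u^*\in\operatorname{int}U$ is feasible, and:

- $G(\cdot,u^*)$ vanishes at exactly $m\ge1$ *touch times* $t_i^*\in\operatorname{int}T$, with $q_i:=-G_{tt}(t_i^*,u^*)>0$;
- the gradients $G_u(t_i^*,u^*)$ are linearly independent, and $\nabla\Phi(u^*)+\sum_i\lambda_iG_u(t_i^*,u^*)=0$ with all $\lambda_i>0$;
- the form $Q_1$ defined below is nonsingular.

On $E=\{d:G_u(t_i^*,u^*)d=0\ \forall i\}$, define

$$\ell_i(d)=\sqrt{\lambda_i/q_i}\;G_{tu}(t_i^*,u^*)d,$$

$$Q_c(d)=d^\top\Big(\nabla^2\Phi(u^*)+\sum_i\lambda_iG_{uu}(t_i^*,u^*)\Big)d+c\sum_i\ell_i(d)^2 .$$

The conditions of interest, which weaken as $c\ge1$ grows, are

$$Q_c(d)\ge0,\quad\forall d\in E. \tag{SO$_c$}$$

For $K\subset\{1,\dots,m\}$, put $E_K=\{d\in E:\ell_i(d)=0\ \forall i\in K\}$, and write $E_{\rm all}$ when $K$ contains every index. Let $z_j\in E$ solve $Q_1(z_j,\cdot)=\ell_j$, and define the symmetric matrix $P_{ij}=\ell_i(z_j)$.

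An NLP minimizer is called *nondegenerate* if it has independent active gradients and positive multipliers, and satisfies the second-order sufficient condition.

**Definition 1.** The point $u^*$ is *persistent* if every neighborhood of it contains a nondegenerate local minimizer of $\mathrm{NLP}(D,\epsilon)$ whenever $\epsilon$ and the mesh of $D$ are small enough. It is *removable* if it has a neighborhood such that, for every sufficiently small $\epsilon$, there are arbitrarily fine grids with no local minimizer in that neighborhood.

## 3. Analysis of the discretized problems and of the algorithm

Assumption 1 holds throughout this section.

### 3.1. Local minimizers of the subproblems

Near $t_i^*$ we measure time by $\sqrt{\lambda_iq_i}\,(t-t_i^*)$. This leaves $\ell_i$ unchanged, places the touch time at $0$, and gives $\lambda_iG_{tt}=-1$ and $\ell_i=\lambda_iG_{tu}|_E$ there.

Choose disjoint small intervals $I_i$ around the touch times and a small closed ball $B\subset\operatorname{int}U$ around $u^*$, such that for all $u\in B$:

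- $G_{tt}<0$ on each $I_i$, and $G$ is bounded above by a negative constant elsewhere;
- $G(\cdot,u)$ has an interior maximizer $\theta_i(u)$ on $I_i$, with value $h_i(u)$;
- a fixed direction $\bar d$ satisfies $G_u\bar d\le-1/2$ on all $I_i$.

The functions $\theta_i,h_i$ are $C^2$, and $\nabla\theta_i(u^*)=\ell_i$ on $E$. In $B$, (PCDP) is the NLP with constraints $h_i\le0$, whose reduced Hessian is $Q_1$. This gives the classical fact that $u^*$ is a local minimizer if and only if (SO$_1$) holds.

The map $\Psi(u,\Lambda)=(\nabla\Phi+\sum_i\Lambda_i\nabla h_i,\ h)$ has an invertible derivative at $(u^*,\lambda)$. We shrink $B$ so that $u^*$ is the only KKT point of (PCDP) in it. Let $u_\epsilon$ be the $u$-component of the local solution of $\Psi=(0,-\epsilon\mathbf 1)$, and put $\tau(\epsilon)=\theta(u_\epsilon)$.

**Lemma 1.** *Let $u^k\in B$ be local minimizers of $\mathrm{NLP}(D^k,\epsilon^k)$ satisfying (1). The second part of (1) is automatic if the meshes tend to zero.*

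*(a) $u^k\to u^*$. For large $k$, $u^k$ is a KKT point, and each $I_i$ contains either one active node $a_i=b_i$ or two consecutive active nodes $a_i<b_i$. These tend to $0$, and their total multiplier $\Lambda_i$ tends to $\lambda_i$.*

*(b) If $K=\{i:a_i<b_i\}$ is constant along a subsequence and the $\ell_i$, $i\in K$, are independent, then $Q_0\ge0$ on $E_K$.*

*(c) Let $y_i\in[a_i,b_i]$ be the multiplier-weighted mean of the active nodes. Put $\theta=\theta(u^k)$ and $\omega=\max_i\max\{|a_i-\theta_i|,|b_i-\theta_i|\}$. Then*

$$\theta-\tau(\epsilon^k)=P(\theta-y)+o(\omega). \tag{2}$$

**Proof.** (a) Strict concavity allows at most two active nodes in $I_i$, with no node between them. The direction $\bar d$ gives the Mangasarian–Fromovitz condition and a uniform bound on the multipliers. Every accumulation point is therefore a KKT point of (PCDP), and so equals $u^*$. Active nodes tend to touch times, and independence of the gradients gives $\Lambda_i\to\lambda_i>0$.

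(b) The active gradients span the same space as the vectors $G_u(a_i,u^k)$ together with the divided differences of $G_u$ at $a_i,b_i$ for $i\in K$. These converge to independent vectors with common kernel $E_K$. Hence the second-order necessary condition holds at $u^k$ and passes to the limit.

(c) Expand $G$ and $G_u$ in time at $\theta_i$. The KKT conditions become

$$\Psi(u^k,\Lambda)=\Big(\sum_i\Lambda_i(\theta_i-y_i)G_{tu}(\theta_i,u^k),\ -\epsilon^k\mathbf 1\Big)+O(\omega^2).$$

The local inverse of $\Psi$ is $C^1$, so $u^k-u_{\epsilon^k}=\sum_j(\theta_j-y_j)z_j+o(\omega)$. Linearizing $\theta$ gives (2). □

Equation (2) suggests a piecewise linear model. Let $Z_1,\dots,Z_m\subset\mathbb R$ be closed sets with $\operatorname{dist}(\cdot,Z_i)$ bounded. A *model solution* is a pair $(s,e)\in\mathbb R^m\times\mathbb R^m$ with

$$s=Pe,\qquad s_i-e_i\in\operatorname{conv}\{\text{points of }Z_i\text{ nearest to }s_i\}\quad\forall i. \tag{3}$$

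Let $K(s)$ be the set of indices for which there are two nearest points.

**Lemma 2.** *Suppose the $Z_i$ are locally finite. Suppose also that, at every model solution, the $\ell_i$, $i\in K(s)$, are independent and $Q_0$ takes a negative value on $E_{K(s)}$. Then $u^*$ is removable.*

**Proof.** Use the nodes $\tau_i(\epsilon)+\sigma Z_i$ in $I_i$, and a grid of step $\sigma$ elsewhere. Suppose there are local minimizers in $B$ along a sequence $(\sigma,\epsilon)\to0$.

Active nodes maximize $G(\cdot,u)$ over the grid, so they are adjacent to $\theta_i$ and $\omega=O(\sigma)$. By (2), along a subsequence, $(\theta-\tau(\epsilon))/\sigma\to s$ and $(\theta-y)/\sigma\to e$ with $s=Pe$. We may assume that the active nodes correspond to fixed points of $Z_i$.

For $t-\theta_i=O(\sigma)$ we have $G(t,u)=h_i-(t-\theta_i)^2/(2\lambda_i)+o(\sigma^2)$. Those points of $Z_i$ are therefore nearest to $s_i$. Thus (3) holds and $K\subset K(s)$. Lemma 1(b) gives $Q_0\ge0$ on $E_K\supset E_{K(s)}$, a contradiction. □

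### 3.2. Saddle points that persist on every fine grid

We say that $u^*$ has *full index* if $P$ is negative definite and $Q_1$ is positive definite on $E_{\rm all}$. Put $M=P^{-1}$. The $\ell_i$ are then independent, and each $d\in E$ splits uniquely into $d_0\in E_{\rm all}$ and a combination of the $z_j$. With $s=\ell(d)$,

$$Q_c(d)=Q_1(d_0)+s^\top\big(M+(c-1)I\big)s. \tag{4}$$

In particular, $Q_1$ has $m$ negative eigenvalues, and $u^*$ is not a local minimizer.

**Theorem 1.** *Let $u^*$ be a regular KKT point of full index.*

*(a) If $M_{ii}>-1$ for all $i$, then $u^*$ is persistent.*

*(b) If $M_{ii}<-1$ for some $i$, then $u^*$ is removable. This is so whenever (SO$_{m+1}$) fails.*

In (a) the cells may have arbitrarily different lengths, so (2) is too coarse. We instead select the cells by maximizing an exact potential.

**Proof.** *A smooth value function.* For $a,b\in\mathbb R^m$ near $0$, minimize $\Phi$ subject to

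$$\tfrac12\big(G(a_i,u)+G(b_i,u)\big)=-\epsilon,\qquad \int_0^1G_t\big(a_i+\sigma(b_i-a_i),u\big)\,d\sigma=0,\quad\forall i. \tag{5}$$

At $a=b=0$ and $\epsilon=0$, the point $u^*$ is stationary with multipliers $(\lambda,0)$. The constraint gradients are independent, and the Hessian of the Lagrangian is positive definite on their kernel $E_{\rm all}$. The implicit function theorem gives a $C^1$ branch $u(a,b,\epsilon)$, with $C^1$ multipliers, on which these properties persist.

The value $V(a,b,\epsilon)$ is $C^2$, since its gradient is the parameter gradient of the Lagrangian. It is invariant under each interchange $a_i\leftrightarrow b_i$.

Suppose every $[a_i,b_i]$ is a cell of $D$. Then (5) says $G(a_i,u)=G(b_i,u)=-\epsilon$, and all other nodes are strictly feasible. If $\alpha_i,\alpha_i'$ are the multipliers of these two equations, then

$$V_{a_i}=\alpha_iG_t(a_i,u),\qquad V_{b_i}=\alpha_i'G_t(b_i,u),\qquad G_t(a_i,u)>0>G_t(b_i,u).$$

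Hence $u(a,b,\epsilon)$ is a nondegenerate local minimizer of $\mathrm{NLP}(D,\epsilon)$ if

$$V_{a_i}>0>V_{b_i},\quad\forall i. \tag{6}$$

*The Hessian of $V$.* Let $\epsilon=0$, $s=(a+b)/2$, $w=b-a$ and $\varrho=|a|+|b|$. Linearizing (5) gives $u-u^*=d+o(\varrho)$ with $d\in E$ and $\ell(d)=s$. Testing the linearized stationarity equation on $E_{\rm all}$ gives $d_0=o(\varrho)$. Expanding $\Phi+\sum_i\frac{\lambda_i}2(G(a_i,u)+G(b_i,u))$ and using (4) yields

$$
\begin{aligned}
V-\Phi(u^*)&=\tfrac12Q_0(d)+\sum_i\big(s_i\ell_i(d)-\tfrac12s_i^2-\tfrac18w_i^2\big)+o(\varrho^2)\\
&=\tfrac12s^\top Ms-\tfrac18|w|^2+o(\varrho^2).
\end{aligned}
$$

At the origin, therefore, $V_{a_ia_i}=V_{b_ib_i}=(M_{ii}-1)/4$ and $V_{a_ib_i}=(M_{ii}+1)/4$.

*Proof of (a).* Choose $\gamma$ with $\max_i(1-M_{ii})/8<\gamma<1/4$, and put $W=V+\gamma|w|^2$. On a small fixed cube of pairs $(a,b)$, and for small $\epsilon$:

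1. $W$ is convex in each single variable $a_i$ or $b_i$.
2. $V_{a_i}-V_{b_i}>2\gamma w_i$ whenever $w_i>0$. Indeed, the left side vanishes at $w_i=0$ by symmetry, and its derivative in $w_i$ at fixed $s$ is close to $1/2$.
3. $V(s,s,0)$ has its unique maximum at $s=0$.

Among all $m$-tuples of cells of $D$ in the cube, one near each touch time, choose a maximizer $(a,b)$ of $W$. By property 3 and uniform continuity, it tends to $0$ as $\epsilon$ and the mesh tend to zero. In particular, the neighboring cells also lie in the cube.

Let $a_i'$ be the node preceding $a_i$. By symmetry, moving to the cell $[a_i',a_i]$ amounts to replacing $b_i$ by the smaller number $a_i'$. This does not increase $W$, so convexity gives $W_{b_i}\ge0$. In the same way, the next cell to the right gives $W_{a_i}\le0$. By property 2,

$$V_{a_i}>V_{b_i}+2\gamma w_i=W_{b_i}\ge0,\qquad V_{b_i}<V_{a_i}-2\gamma w_i=W_{a_i}\le0.$$

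Thus (6) holds. Since $u(a,b,\epsilon)\to u^*$, the point is persistent.

*Proof of (b).* Suppose $M_{11}<-1$. Take $Z_j=\mathbb Z$ for $j\ge2$. If $Z_1\supset\mathbb Z$, all model solutions have $s\in P[-\frac12,\frac12]^m$. Only finitely many half-integer vectors $(s_2,\dots,s_m)$ can then occur. Form $Z_1$ by adding to $\mathbb Z$, for each such vector, the point $\bar s=-\sum_{j\ge2}M_{1j}s_j/M_{11}$.

A solution with $K(s)=\{1,\dots,m\}$ would satisfy

$$|e_1|=|M_{11}|\,|s_1-\bar s|>\operatorname{dist}(s_1,Z_1),$$

contrary to (3). So some $i$ lies outside $K(s)$. By (4), $Q_0$ takes the value $M_{ii}-1<0$ on $E_{K(s)}$, and Lemma 2 applies.

Finally, if (SO$_{m+1}$) fails, the negative definite matrix $M$ has an eigenvalue below $-m$. Its trace is then below $-m$, so some $M_{ii}<-1$. □

**Corollary 1.** *Let $u^*$ be persistent, and let $3\rho$ be at most the radius of $B$. Suppose the solver returns a local minimizer within distance $2\rho$ of the previous iterate whenever one exists. If $\epsilon^0$ and the mesh of $T^0$ are small enough, every run with initial guess within $\rho$ of $u^*$ converges to $u^*$. This holds for every $r>1$, and whatever further nodes are added along the way.*

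**Proof.** By persistence, every subproblem has a local minimizer within $\rho$ of $u^*$. By Lemma 1(a), for small enough mesh and restriction, all its local minimizers in $B$ are within $\rho$ of $u^*$. By induction, each iterate lies in $B$, and hence within $\rho$ of $u^*$. Convergence follows from (1) and Lemma 1(a). □

### 3.3. Removal of saddle points of arbitrary index

For $R\subset\{1,\dots,m\}$, put $Q^R=Q_1-\sum_{i\in R}\ell_i^2$. We call $u^*$ *generic* if:

- any $\dim E$ or fewer of the $\ell_i$ are independent;
- for all disjoint $K,R$ with $|K|<\dim E$, the form $Q^R$ is nonsingular on $E_K$;
- for such $K,R$, the matrix $P^{K,R}$, defined from this restricted form as $P$ is from $Q_1$, satisfies $P^{K,R}_{ij}\notin\{0,\pm1\}$ for $i,j\notin K\cup R$.

These conditions exclude finitely many proper algebraic subsets of the data $(Q_1,\ell)$. Let $\kappa_m=\sum_{j=1}^mj^{-2}<\pi^2/6$, with $\kappa_0=0$.

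**Theorem 2.** *Let $u^*$ be a generic regular KKT point. If*

$$Q_1(d)+\kappa_m\Big(\sum_i|\ell_i(d)|\Big)^2<0$$

*for some $d\in E$, then $u^*$ is removable. By the Cauchy–Schwarz inequality, this is so whenever (SO$_c$) fails for $c=1+\pi^2m/6$.*

**Proof.** Call a partition $(K,R,F)$ of $\{1,\dots,m\}$ *unstable* if

$$Q^R(d)+\kappa_{|F|}\Big(\sum_{i\in F}|\ell_i(d)|\Big)^2<0\quad\text{for some }d\in E_K.$$

Instability implies $|K|<\dim E$, and it is preserved when an index moves from $F$ to $R$. For $F=\emptyset$ it says that $Q_0$ takes a negative value on $E_K$.

*Choice of an index.* We claim that an unstable partition with $F\ne\emptyset$ has an index $i\in F$ such that $|P^{K,R}_{ii}|<1$ or moving $i$ to $K$ preserves instability.

Suppose not. Write $Q=Q^R|_{E_K}$ and $k=|F|$. Change signs so that the $\ell_i$, $i\in F$, are nonnegative at a witness of instability. Put $\Sigma=\sum_{i\in F}\ell_i$ and

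$$\Delta=\{d\in E_K:\ \Sigma(d)=1,\ \ell_i(d)\ge0\ \forall i\in F\}.$$

By our supposition, $Q\ge-\kappa_{k-1}$ at each point of $\Delta$ where some $\ell_i$, $i\in F$, vanishes. Also $Q\ge0$ on $E_{K\cup F}$, so by genericity $Q$ is positive definite there. Hence $\Delta$ is nonempty, and $Q$ attains a minimum $-\mu<-\kappa_k$ on it, at a point $\xi$ with $\ell_i(\xi)>0$ for all $i\in F$. Optimality gives $Q(\xi,\cdot)=-\mu\Sigma$ and $Q\ge0$ on $\ker\Sigma$.

Choose $i\in F$ with $\xi_i:=\ell_i(\xi)\le1/k$. Let $z\in E_K$ solve $Q(z,\cdot)=\ell_i$, and put $v=z+\xi_i\xi/\mu$. Then $\Sigma(v)=0$ and

$$0\le Q(v)=\ell_i(v)=P^{K,R}_{ii}+\xi_i^2/\mu=:C.$$

Since $\mu>1$, this gives $P^{K,R}_{ii}>-1$. Our supposition then forces $P^{K,R}_{ii}\ge1$, so $C>1$.

Along $\xi-\sigma v$, one of the $\ell_j$, $j\in F$, first vanishes at some $\sigma\in(0,\xi_i/C]$. At that point of $\Delta$,

$$Q=-\mu+\sigma^2C<-\kappa_k+k^{-2}=-\kappa_{k-1}.$$

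This contradiction proves the claim.

*An invariant.* Starting from $Z_i=\mathbb R$, we delete finitely many bounded open intervals. We maintain that (3) has finitely many solutions, each with an unstable partition $(K,R,F)$ such that:

- for $j\in K$, $s_j$ is the midpoint of a gap of $Z_j$, and $s_j-e_j$ is strictly inside the gap;
- for $j\in R$, the nearest point of $Z_j$ is unique and constant near $s_j$;
- for $j\in F$, $s_j\in\operatorname{int}Z_j$, and no other solution has the same $s_j$.

Initially the only solution is $0$, with $F=\{1,\dots,m\}$.

*One deletion.* Take a solution $(s,e)$ with $F\ne\emptyset$, and choose $i$ by the claim. Delete $(s_i-w,s_i)\cup(s_i,s_i+w)$ from $Z_i$.

As $w\to0$, the solutions of the modified system stay bounded and accumulate only at old solutions. Near every old solution other than $(s,e)$, the system is unchanged. Near $(s,e)$, the increments $(s',e')$ satisfy

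$$s'_j=0\ \ (j\in K),\qquad e'_j=s'_j\ \ (j\in R),\qquad e'_j=0\ \ (j\in F\setminus\{i\}).$$

With $d=\sum_je_j'z_j$, these equations say that $d\in E_K$ and $Q^R(d,\cdot)=e_i'\ell_i$ on $E_K$. They have exactly one solution for each $e_i'$, and $s_j'=P^{K,R}_{ji}e_i'$ for $j\in F$.

Put $p=P^{K,R}_{ii}$. The remaining condition of (3), in coordinate $i$, has exactly these solutions:

- $e_i'=0$, where $i$ joins $R$;
- $e_i'=\pm w/(2p)$ if $|p|>1$, where $i$ joins $K$;
- $e_i'=\pm w/(p-1)$ if $p<-1$, where $i$ joins $R$.

All resulting partitions are unstable by the choice of $i$. The values $e_i'$ are distinct and $P^{K,R}_{ji}\ne0$, so the invariant holds for small $w$.

*Conclusion.* Each deletion replaces one solution by at most five with smaller $|F|$. After finitely many deletions, every solution has $F=\emptyset$.

Now replace $Z_i$ by $\partial Z_i\cup(Z_i\cap w\mathbb Z)$. As $w\to0$, solutions again accumulate only at old ones, near which the system is unchanged. For small $w$ the solutions are therefore the same, and Lemma 2 applies. □

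**Remark 1.** The grids in Theorems 1(b) and 2 depend on $u^*$. They show what a choice of time points can achieve, but they do not constitute an algorithm.

### 3.4. Limits of Algorithm 1 with one touch time

In the *randomized variant* of Algorithm 1, Case III also adds a point drawn uniformly from the cell of $T^k$ containing $t^k$, if there is such a cell. The solver may depend on past draws but not on future ones.

**Theorem 3.** *If a run of Algorithm 1 converges to a regular KKT point with $m=1$, that point satisfies (SO$_4$). For the randomized variant, almost surely any such limit satisfies (SO$_2$).*

**Proof.** Suppose the limit violates (SO$_c$) for some $c>1$. By Lemma 1(b), there are two active nodes $a<b$ for all large $k$.

If $P\ne0$, the same lemma gives $Q_c\ge0$ on $\ker\ell_1$. The splitting $E=\ker\ell_1\oplus\mathbb Rz_1$ is $Q_c$-orthogonal, so $Q_c(z_1)=P(1+(c-1)P)<0$. Thus in all cases $|P|<1/(c-1)$. Fix $p$ strictly between these two numbers.

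Write $s=(a+b)/2$ and $w=b-a$, so that $w\to0$. Since $G(a,u^k)=G(b,u^k)$, we have $\theta(u^k)=s+O(w^2)$. By (2), for all large $k$,

$$|s-\tau(\epsilon^k)|\le p\,w/2. \tag{7}$$

As $w\to0$, Case III occurs infinitely often. For large $k$ it adds $\theta(u^k)$ and leaves $\tau=\tau(\epsilon^k)$ unchanged.

*The factor 4.* Here $p<1/3$. By (7), both the current and the next active cell contain $\tau$ in their interior. The next cell is therefore one of the two new parts. Its length is $w/2+o(w)$ and its center is $s\pm w/4+o(w)$. Applying (7) to both cells gives $w/4\le 3pw/4+o(w)$, a contradiction.

*The factor 2.* Here $p<1$. Consider any Case III iteration at which the cell containing $t^k$ satisfies (7) and has $t^k$ in its middle third. This event is determined before the draw.

After $t^k$ is added, either $\tau$ is a node, or it is at least $w/6$ from one end of its cell. In the latter case, the random node falls on the other side of $\tau$, within distance $(1-p)w/12$, with probability $(1-p)/12$. The distances from $\tau$ to the two ends of its cell then have ratio at most $(1-p)/2<(1-p)/(1+p)$. In either case, no cell of $T^{k+1}$ satisfies (7).

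We use Lévy's form of the Borel–Cantelli lemma: adapted events occur infinitely often, almost surely, wherever their conditional probabilities have infinite sum (Williams, 1991). It shows that convergence to this point has probability zero. Regular KKT points are isolated, hence countable, and the claim follows. □

## 4. Case studies

Two explicit families give the lower bounds.

**Theorem 4.** *Let $c\ge1$.*

*(a) If $c<4$, there is a problem with linear dynamics and a run of Algorithm 1 converging to a regular KKT point with $m=1$ that violates (SO$_c$).*

*(b) If $m\ge1$ and $c<m+1$, there is a nonempty $C^3$-open set of problems having a persistent regular KKT point with $m$ touch times that violates (SO$_c$).*

*(c) If $m\ge2$ and $c$ is arbitrary, there is a smooth problem and a run of Algorithm 1 converging to a regular KKT point with $m$ touch times that violates (SO$_c$).*

*In (a) and (c), every iterate is a nondegenerate local minimizer of its subproblem.*

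Part (a) shows that the factor 4 in Theorem 3 is sharp. Part (b) and Corollary 1 show that no rule for adding further nodes improves the factor 2.

### 4.1. Peak of an oscillator

**Proof of Theorem 4(a).** Let $0<\beta<3$, $T=[-\pi,\pi]$ and $u=(\varphi,\zeta)\in[-4,4]\times[-1,6]$. Choose the initial state of $\ddot x=-x$ so that

$$x(t)=\cos(t-\varphi)+\beta\cos t.$$

Minimize $\zeta$, carried as a constant state, subject to $x(t)\le\zeta$. The peak is $|\beta+e^{\mathrm i\varphi}|$, so $u^*=(0,1+\beta)$ has the *worst* possible phase. It is a regular KKT point with

$$Q_c=\Big(\frac c{1+\beta}-1\Big)(d\varphi)^2,\qquad M=-\beta.$$

Take a short cell $[a,b]$ near $0$, with center $s$ and length $w$. Choose $\varphi$ so that the peak time $\arg(\beta+e^{\mathrm i\varphi})$ equals $s$. Then $\varphi=(1+\beta)s+O(s^3)$. Put $\zeta=x(a)+\epsilon$.

Exactly $a$ and $b$ are active, with gradients $(\sin(a-\varphi),-1)$ and $(\sin(b-\varphi),-1)$. The point is a nondegenerate local minimizer if $a<\varphi<b$. For $|s|=w/6$ and small $w$, this holds because $\beta<3$.

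Start with $T^0=\{-w/3,2w/3\}$ and $\epsilon^0\le1$. Let the solver always return this minimizer for the cell containing $0$. After finitely many Case II iterations, the algorithm bisects that cell exactly. The half containing $0$ again has its center at one sixth of its length from $0$. The run therefore continues and converges to $u^*$. Choosing $\beta>c-1$ completes the proof. □

**Remark 2.** For $\beta<1$, Theorem 1(a) shows that the worst phase is approximated by strict local minimizers on every fine grid. Our results concern guarantees for a black-box solver and do not assert that a particular code is trapped. In this example, once the peak time is a node, a small descent step on the sampled peak moves away from $\varphi=0$.

### 4.2. Several touch times

Let $T=[0,4m+4]$ and $u=(v,\zeta)\in[-\frac12,\frac12]^m\times[-\frac1{16},\frac1{16}]^m$. Choose smooth $\chi_i:T\to[0,1]$, equal to $1$ for $|t-4i|\le1$ and to $0$ for $|t-4i|\ge2$. For a nonsingular symmetric matrix $H$ and numbers $q_i\ge1$, put

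$$\Phi=\sum_i\zeta_i+\tfrac12v^\top Hv,\qquad G=-1+\sum_i\chi_i(t)\Big(1-\zeta_i-\frac{q_i}2(t-4i-v_i)^2\Big).$$

This is an instance of (PCDP) with a clock state and constant states. Outside the windows $|t-4i|<1$ we have $G\le-1/16$. The point $u^*=0$ is regular, with $\lambda_i=1$, $\ell_i=\sqrt{q_i}\,dv_i$ and

$$Q_c=H+(c-1)\operatorname{diag}(q).$$

**Proof of Theorem 4(b).** Take $q_i=1$ and $H=-(1-2\eta)\mathbf 1\mathbf 1^\top-\eta I$ with small $\eta>0$. Then $u^*$ has full index, $M=H$, and $M_{ii}=-1+\eta$. It is persistent by Theorem 1(a). The least eigenvalue of $H$ tends to $-m$ as $\eta\to0$, so (SO$_c$) fails for small $\eta$.

By the implicit function theorem, the regular KKT point and its second-order data vary continuously under $C^3$-small perturbations of $\Phi$ and $G$. All inequalities used are strict, so they hold on an open set of problems. □

**Proof of Theorem 4(c).** *Minimizers from cells.* Measure time in window $i$ from $4i$, and let $\epsilon\le1/32$. Choose in each window a cell with center $v_i$ near $0$ and length $w_i\le1/(2\sqrt{q_i})$. Set $\zeta_i=\epsilon-q_iw_i^2/8$. The $2m$ active gradients are independent, with multipliers $\frac12\pm(Hv)_i/(q_iw_i)$. We obtain a nondegenerate local minimizer if

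$$|(Hv)_i|<q_iw_i/2,\quad\forall i. \tag{8}$$

Suppose the solver keeps using these cells until Case III occurs. The algorithm then bisects the cell with the largest $\sqrt{q_i}\,w_i$.

*The data.* First let $m=2$. For an integer $p\ge2$, put $\nu=2^p$, $\Omega=3\nu^3$ and

$$q=(1,\Omega^2),\qquad H=-\frac\nu4\begin{pmatrix}1&-1\\-1&2\end{pmatrix}.$$

Condition (SO$_c$) fails once $\nu/4>c-1$. Condition (8) reads

$$|v_1-v_2|<2w_1/\nu,\qquad \nu|v_1-2v_2|<2\Omega^2w_2. \tag{9}$$

Let $w_0=1/(2\Omega)$, $\vartheta=\nu/(2\nu-2)$ and $L_j=w_0(2^{-j}\mathbb Z-\vartheta)$. Since $\vartheta$ is not dyadic, $0$ is interior to a cell $C_j$ of $L_j$. Let $A_j\subset C_j$ be the concentric interval of half-length $2|C_j|/\nu$. Its endpoints lie in $L_{j+p}$.

The number $\nu\vartheta-\vartheta$ is an integer. So, when $p$ divides $j$, the center of $C_j$ is at distance $|C_j|/(2\nu-2)$ from $0$. Consequently

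$$C_{j+p}\subset A_j\quad\text{whenever }p\mid j. \tag{10}$$

*The run.* Take $\epsilon^0\le1/32$. Start with the endpoints of $C_0$ in the first window and the nodes $L_{2p}\cap C_0$ in the second.

In stage $j=0,1,\dots$, the solver uses $C_j$ in the first window and a longest cell $C'\subset A_j$ in the second. While $\Omega|C'|>|C_j|$, the algorithm bisects $C'$. Once $\Omega|C'|<|C_j|$, it bisects $C_j$, and the next stage starts. Equality cannot occur, because all ratios of lengths are powers of two.

We check that $A_j$ is always a union of cells of the second window. Suppose that $p\mid j$ and that $L_{j+2p}\cap C_j$ is present when stage $j$ starts, as it is for $j=0$. These nodes include the endpoints of $A_j,\dots,A_{j+p-1}$. After stage $j$, the interval $A_j$ is tiled by dyadic cells shorter than $|C_j|/\nu^3$. By (10), $L_{j+3p}\cap C_{j+p}$ is then present, which completes the induction.

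*Local optimality.* The first inequality in (9) holds because $C'\subset A_j$. Every cell of the second window has length at least $|C_j|/(2\Omega)$ during stage $j$, and $|v_1|,|v_2|\le|C_j|$. Thus

$$\nu|v_1-2v_2|\le3\nu|C_j|\le6\nu\Omega w_2<2\Omega^2w_2.$$

Every iterate is therefore a nondegenerate local minimizer. Each stage is finite and $|C_j|\to0$, so the run converges to $0$.

*More touch times.* For $m>2$, add uncoupled windows with $q_i=1$, $H_{ii}=2$ and the single node $4i$. In each, $(v_i,\zeta_i)=(0,\epsilon)$ is a nondegenerate minimizer and causes no violation. □

## 5. Conclusions and future work

The KKT guarantee of Fu et al. (2015) cannot be upgraded to local optimality merely by requiring local minimizers from the solver and adding time points. At generic regular points, the best factor that a choice of fine grid can secure lies between $m+1$ and $1+\pi^2m/6$. Among regular points of full index it is exactly $m+1$. With one touch time, Algorithm 1 has the sharp factor 4, and its randomized variant has the optimal factor 2. With two or more, Algorithm 1 has no finite factor.

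Three questions remain open:

- whether $\kappa_m$ in Theorem 2 can be replaced by 1, and genericity dropped;
- whether an implementable refinement rule attains a factor of order $m$;
- which conditions on a warm-started descent solver exclude saddle limits altogether.
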